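\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vf}{\varphi}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title[Minimax Mean-Variance Hedging]{Fourth-Order Bounds and Expansions for Minimax
Mean-Variance Hedging under Misspecified Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

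\begin{abstract}
Lazrieva and Toronjadze showed that the nominal mean-variance hedge solves a first-order
approximation of the minimax hedging problem with a volatility error of size $\delta$. We
treat the minimax problem itself. For a fixed square-integrable claim in their
multidimensional continuous semimartingale market, with bounded mean-variance tradeoff and
bounded, uniformly elliptic reference volatility, the nominal hedge attains the minimax risk
up to $O(\delta^4)$ and lies within $O(\delta^2)$ of the minimax strategy. We then consider one
asset with constant reference volatility and constant nonzero market price of risk, and claims
whose nominal hedging gain is a nonconstant monotone function of the terminal reference
price, of at most power growth. For these we find the minimax risk up to $o(\delta^4)$ and the
minimax strategy up to $o(\delta^2)$, in terms of the running minimum of the nominal gain. In
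this class the nominal hedge is never minimax, and both general orders are sharp.
\end{abstract}

\maketitle

\section{Introduction, Motivation and Results}

In mean-variance hedging, which goes back to F\"ollmer and Sondermann \cite{FS}, a claim $H$
is approximated in $L^2$ by the terminal wealth of a self-financing portfolio with initial
capital $x_0$. For a known continuous price process the optimal strategy is well understood
(Rheinl\"ander and Schweizer \cite{RS}, Gouri\'eroux et al.\ \cite{GLP}). In practice the
volatility has to be estimated, and the hedger knows only a band around a reference
volatility $\sigma^0$.

Toronjadze \cite{To} and Lazrieva and Toronjadze \cite{LT} describe this situation by the
returns $\sigma\,dM^0$, where $M^0$ is a fixed semimartingale, $\sigma=\sigma^0+\delta h$, and
$h$ is any predictable matrix process with entries bounded by $r$. The claim $H$ is a fixed
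random variable, which does not change with $h$. The robust hedging problem is
\begin{equation}\label{problem}
 \text{minimize}\quad
 \cR_\delta(\theta):=\sup_h E\Big(H-x_0-\int_0^T\theta_t'(\sigma^0_t+\delta h_t)\,dM^0_t\Big)^2
 \quad\text{over }\theta .
\end{equation}
Let $V(\delta)$ be its value, $\theta^\delta$ a minimizer, and $\theta^*$ the \emph{nominal}
hedge, that is, the minimizer for $\delta=0$.

The main hedging theorem of \cite{LT} (Theorem 3.1 there) states that $\theta^*$ solves a
problem obtained from \eqref{problem} by linearizing in $\delta$. For a one-dimensional
diffusion without drift it is also shown in \cite{LT} that $\theta^*$ solves \eqref{problem}.
In the presence of a drift the problem \eqref{problem} is left open, and the error caused by
the linearization is not estimated.

Several related problems have been studied since. Tevzadze and Uzunashvili \cite{TU} solve a
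one-period minimax problem by randomizing the unknown parameters. Biagini et al.\ \cite{BMM}
treat mean-variance hedging under $G$-expectation, where the price is a symmetric
$G$-martingale and so has no drift. Herrmann et al.\ \cite{HMS} obtain leading-order
corrections for a penalized form of volatility uncertainty. The closest asymptotic result is
due to Bartl, Neufeld and Park \cite{BNP}. For convex costs, bounded strategies, and
$L^p$-type balls of drifts and volatilities of radius $\delta$, they compute the first-order
term of the robust value and prove that the nominal strategy loses at most $O(\delta^2)$. Their
setting differs from \eqref{problem}; in particular, their claim may depend on the perturbed
price. Sauldubois \cite{Sa} gives higher-order expansions of worst-case values over Wasserstein
and adapted Wasserstein balls, in static and two-period settings. As far as we know, neither
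the true order of $\cR_\delta(\theta^*)-V(\delta)$ nor the leading correction to $\theta^*$ has
been found for \eqref{problem} when there is a drift.

In Section 2 we work in the general market of \cite{LT}: any number of assets, any filtration,
any $H\in L^2$, bounded mean-variance tradeoff, and bounded, uniformly elliptic $\sigma^0$. We
prove, with explicit constants and for every $\delta>0$, that
\begin{equation}\label{orders}
 0\le \cR_\delta(\theta^*)-V(\delta)\le \mathrm{const}\cdot\delta^4,\qquad
 \|\theta^\delta-\theta^*\|\le \mathrm{const}\cdot\delta^2 .
\end{equation}
For small $\delta$ the minimax strategy is unique and is a limit of Bayes hedges
(Theorem \ref{t:general}). This part uses only Hilbert space arguments.

Section 3 contains the main result, Theorem \ref{t:main}. There is one asset, $\sigma^0$ is
constant, and $M^0$ is a Brownian motion with constant drift $k\ne0$. We assume that the
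terminal value of the nominal gain $B=\int\sigma^0\theta^*dM^0$ is a nonconstant monotone
function of $M^0_T$ of at most exponential growth. This covers calls, puts and digital options
sold at their reference price, and also the Markowitz problem. After changes of sign, $k>0$ and
the function is nondecreasing. Put $\rho=\delta r/\sigma^0$ and
$D_T=B_T-\min_{t\le T}B_t$. Then
\begin{align*}
 \cR_\delta(\theta^*)&=V(0)+\rho^2ED_T^2,\\
 V(\delta)&=V(0)+\rho^2ED_T^2-\rho^4\big(ED_T^2-EB_T^2+EA^2\big)+o(\rho^4),\\
 \theta^\delta&=\theta^*+\rho^2\theta^\sharp+o(\rho^2).
\end{align*}
Here $\theta^\sharp$ is the ordinary mean-variance hedge of the lookback-type claim
\eqref{Hsharp}, and $A$ is its gain. The bracket is strictly positive and
$\theta^\sharp\neq0$, so neither exponent in \eqref{orders} can be increased. Moreover, in this
class $\theta^*$ is not minimax for any $\delta>0$, in contrast with the driftless case.

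The lower bound (subsection 3.2) comes from an explicit randomized volatility. It is redrawn
each time $B$ reaches a new low on a fine grid, and equals $\sigma^0\pm\delta r$ with
probability $(1\mp\rho)/2$. The upper bound is harder, because it requires maximizing a convex
functional over all predictable $h$. In subsection 3.3 we prove a strict monotonicity property
of killed Brownian motion. In subsection 3.4 we use it to find the worst case for $\theta^*$,
with a penalty for deviations. In subsection 3.5 we show that this penalty absorbs the effect
of a small change of strategy.

Some of the ideas have earlier sources. Randomization of the unknown parameter is used in
\cite{TU}, and the weights $(1\mp\rho)/2$ occur in Example 3 of that paper. Giving independent
signs to excursions is the classical construction of skew Brownian motion (see Harrison and
Shepp \cite{HS}); it was extended to Skorokhod reflections of semimartingales by Prokaj
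\cite{Pr} and by Ichiba and Karatzas \cite{IK}. Switching at new minima is familiar from
continuous-time bandits (Mandelbaum \cite{Ma}). The exchange of paths in subsection 3.3 is a
variant of the argument of Karlin and McGregor \cite{KM}.

We do not obtain a closed formula for $\theta^\delta$ at a fixed $\delta$, and the
fourth-order coefficient is computed only under the assumptions of Section 3. For local times,
excursions and Skorokhod's lemma we refer to Revuz and Yor \cite{RY}, and for dual projections
to Dellacherie and Meyer \cite{DM}.

\section{Minimax Hedging in the General Model}

\subsection{The market and the class of alternatives}
Let $(\Omega,\cF,(\cF_t)_{t\le T},P)$ satisfy the usual conditions, with $\cF_0$ trivial and
$\cF_T=\cF$. Let $M$ be a continuous $\bR^d$-valued local martingale with $M_0=0$ and
$d\langle M\rangle_t=I\,dC_t$. Here $I$ is the identity matrix and $C$ is a bounded continuous
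adapted increasing process with $C_0=0$. For a predictable $\bR^d$-valued process $k$ put
$M^0=M+\int k\,dC$. The bond price is $1$, and under the volatility $\sigma$ the stock prices
satisfy $dS=\operatorname{diag}(S)\,\sigma\,dM^0$. We assume:

\smallskip
\noindent(c.1) The process $K_t=\int_0^t|k_s|^2dC_s$ is bounded by a constant $\bar K$. The
matrix process $\sigma^0$ is predictable and bounded, and $|(\sigma^0_t)'y|\ge s_0|y|$ for all
$y\in\bR^d$, with a constant $s_0>0$.
\smallskip

These conditions hold under the assumptions of \cite[Section 3.3]{LT}, where $k$ is bounded.

Fix $r>0$. Let $\cH$ be the set of predictable $d\times d$ matrix processes with
$|h_{ij}|\le r$. Let $\Theta$ be the Hilbert space of predictable $\bR^d$-valued processes with
$\|u\|_\Theta^2=E\int_0^T|u|^2dC<\infty$. A strategy $\theta\in\Theta$ lists the amounts of money
held in the stocks. For $H\in L^2(P)$ write
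\[
 G_t(u)=\int_0^tu_s'\,dM^0_s,\qquad
 \cJ_\delta(h,\theta)=E\big(H-x_0-G_T((\sigma^0+\delta h)'\theta)\big)^2 .
\]
Thus $\cR_\delta(\theta)=\sup_{h\in\cH}\cJ_\delta(h,\theta)$ and
$V(\delta)=\inf_{\Theta}\cR_\delta$. The norm and scalar product of $L^2(P)$ are denoted by
$\|\cdot\|$ and $(\cdot,\cdot)$.

\begin{definition}
A strategy $\theta^\delta\in\Theta$ is \emph{minimax} if $\cR_\delta(\theta^\delta)=V(\delta)$.
\end{definition}

\begin{remark}
In \cite{LT} the matrices $h$ must also be nonsingular. This does not change $\cR_\delta$. For
$0<\ve<1$, at least one of the matrices $(1-\ve)h_t+(j\ve r/d)I$, $j=0,\dots,d$, is
nonsingular. Choosing the first such matrix gives an element of $\cH$ uniformly close to $h$,
and $\cJ_\delta$ is continuous in $h$ by \eqref{norms} below.
\end{remark}

The following estimate is standard (cf.\ Pham et al.\ \cite{PRS}).

\begin{proposition}
For every $u\in\Theta$,
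\begin{equation}\label{norms}
 2^{-1/2}e^{-\bar K}\|u\|_\Theta\le\|G_T(u)\|\le\big\|\sup_t|G_t(u)|\big\|
 \le(2+\bar K^{1/2})\|u\|_\Theta .
\end{equation}
\end{proposition}

\begin{proof}
The last inequality follows from the Doob and Cauchy--Schwarz inequalities. The local
martingale part of $e^{2K}G(u)^2$ is therefore a martingale. The drift of this process with
respect to $dC$ is
$e^{2K}\big(2|kG(u)+u/2|^2+|u|^2/2\big)\ge|u|^2/2$. Taking expectations gives the first
inequality.
\end{proof}

\subsection{Fourth-order optimality of the nominal hedge}
By (c.1) and \eqref{norms}, the map $\theta\mapsto\xi(\theta):=G_T((\sigma^0)'\theta)$ is an
isomorphism of $\Theta$ onto the closed subspace $\cG=G_T(\Theta)$ of $L^2(P)$. The nominal hedge
$\theta^*$ is the strategy for which $\xi^*=\xi(\theta^*)$ is the projection of $H-x_0$ on
$\cG$. It is the strategy of \cite[Theorem 3.1]{LT}. By orthogonality,
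\begin{equation}\label{pyth}
 \cJ_\delta(h,\theta)=V(0)+\|\xi(\theta)-\xi^*+\delta G_T(h'\theta)\|^2 .
\end{equation}
Put
\[
 \varkappa=\sup_{h\in\cH}\|G_T(h'\theta^*)\|,\qquad
 N=\sqrt2\,e^{\bar K}(2+\bar K^{1/2})\,rd/s_0 .
\]
Since $|h'y|\le rd\,|y|$, the estimate \eqref{norms} gives
$\|G_T(h'\theta)\|\le N\|\xi(\theta)\|$ for all $h$ and $\theta$.

For a finitely supported probability $\mu$ on $\cH$ let
$\cJ_\delta(\mu,\theta)=\int\cJ_\delta(h,\theta)\,\mu(dh)$. We call
$V_\mu=\inf_\theta\cJ_\delta(\mu,\theta)$ the Bayes risk, and a minimizer $\theta_\mu$ a Bayes
hedge.

\begin{theorem}\label{t:general}
Assume {\rm(c.1)} and let $H\in L^2(P)$.

{\rm(a)} For every $\delta>0$ a minimax strategy exists, and
\[
 V(0)+\frac{\varkappa^2\delta^2}{1+N^2\delta^2}\le V(\delta)\le
 \cR_\delta(\theta^*)=V(0)+\varkappa^2\delta^2 .
\]
In particular $\cR_\delta(\theta^*)-V(\delta)\le N^2\varkappa^2\delta^4$. Every minimax strategy
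satisfies $\|\xi(\theta^\delta)-\xi^*\|\le2N\varkappa\delta^2$.

{\rm(b)} If $\delta rd<s_0$, then $\theta^\delta$ is unique, $V(\delta)=\sup_\mu V_\mu$, and for
every $\mu$
\[
 \tfrac12e^{-2\bar K}(s_0-\delta rd)^2\,\|\theta_\mu-\theta^\delta\|_\Theta^2\le V(\delta)-V_\mu .
\]
\end{theorem}

\begin{proof}
(a) Let $e=\|\xi(\theta)-\xi^*\|$. Average \eqref{pyth} over $h$ and $-h$, and take the
supremum. This gives
\begin{equation}\label{sym}
 \cR_\delta(\theta)-V(0)\ge e^2+\delta^2\sup_h\|G_T(h'\theta)\|^2
 \ge e^2+\delta^2\big((\varkappa-Ne)^+\big)^2 .
\end{equation}
Hence the convex lower semicontinuous function $\cR_\delta$ is coercive and attains its
minimum. The minimum over $e\ge0$ of the right side of \eqref{sym} is
$\varkappa^2\delta^2/(1+N^2\delta^2)$. The value of $\cR_\delta(\theta^*)$ is read from
\eqref{pyth}. For $\theta=\theta^\delta$, \eqref{sym} gives
$\varkappa^2\delta^2\ge e^2+\delta^2(\varkappa^2-2N\varkappa e)$, so $e\le2N\varkappa\delta^2$.

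(b) Let $c=\frac12e^{-2\bar K}(s_0-\delta rd)^2$. By \eqref{norms}, the quadratic part of
$\cJ_\delta(\mu,\cdot)$ is at least $c\|\theta\|_\Theta^2$. Thus $\theta_\mu$ exists and
\begin{equation}\label{bayes}
 \cJ_\delta(\mu,\theta)\ge V_\mu+c\|\theta-\theta_\mu\|_\Theta^2 .
\end{equation}
Taking $\theta=0$ shows that all $\theta_\mu$ lie in one closed ball of $\Theta$. This ball is
weakly compact, and $\cJ_\delta(\mu,\theta)$ is affine in $\mu$, and convex and weakly lower
semicontinuous in $\theta$. Fan's minimax theorem \cite{Fan}, applied on the ball, gives
$V(\delta)\le\sup_\mu V_\mu$. The reverse inequality is obvious. Now put $\theta=\theta^\delta$ in
\eqref{bayes} to get the stated estimate. It shows that every minimax strategy is the limit of
$\theta_{\mu_j}$ whenever $V_{\mu_j}\to V(\delta)$, which proves uniqueness.
\end{proof}

\section{The Exact Fourth-Order Term}

\subsection{The model with one asset. Drawup of the nominal gain}
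From now on we impose the following conditions.

\smallskip
\noindent(c.2) We have $d=1$ and $T<\infty$, the process $M$ is an $(\cF_t)$-Brownian motion,
and $\sigma^0>0$ and $k>0$ are constants. We write $W_t=M^0_t=M_t+kt$.

\smallskip
\noindent(c.3) We have $\xi^*=\vf(W_T)$, where $\vf$ is nondecreasing and nonconstant, and
$|\vf(y)|\le Ce^{C|y|}$.
\smallskip

The filtration remains arbitrary. In this section $C$ denotes finite constants. The case $k<0$
reduces to $k>0$ by changing the signs of $W$ and $\theta$. A nonincreasing $\vf$ reduces to a
nondecreasing one by changing the signs of $H$, $x_0$ and $\theta$.

Put $Z=\exp(kW_T-k^2T/2)$ and $dQ=Z^{-1}dP$. Then $W$ is a $Q$-Brownian motion. Both $Z$ and
$Z^{-1}$ have all moments, so a random variable has all moments under $P$ if and only if it has
them under $Q$. For $u\in\Theta$, \eqref{norms} and H\"older's inequality give
$\sup_t|G_t(u)|\in L^{3/2}(Q)$, so $G(u)$ is a $Q$-martingale.

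\begin{remark}
Let $H=\vf_0(W_T)+H^\perp$, where $\vf_0$ has at most exponential growth and $H^\perp$ is
orthogonal to $\cG$. Put $x_1=E^Q\vf_0(W_T)$. The variable $e^{-kW_T-k^2T/2}$ is a multiple of
$Z^{-1}$, so it is orthogonal to $\cG$, and it differs from $1$ by an element of $\cG$. Hence
\[
 \vf(y)=\vf_0(y)-x_1+(x_1-x_0)\big(1-e^{-ky-k^2T/2}\big).
\]
The terminal reference price is a multiple of $e^{\sigma^0W_T}$. So, up to sign, (c.3) holds for
calls, puts and digital options on this price when $x_0=x_1$. It also holds for calls when
$x_0<x_1$, and for a constant target $H\ne x_0$, which is the Markowitz problem.
\end{remark}

Let $P_{t,w}$ and $E_{t,w}$ refer to a standard Brownian motion $W$ started from $w$ at time
$t$, and put $f(t,w)=E_{t,w}\vf(W_T)$. For $t<T$ the function $f$ is smooth,
$f_t+\frac12f_{ww}=0$, and $f_w>0$. Also $|f(t,w)|\le Ce^{C|w|}$. The nominal gain is
\[
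 B_t=G_t(b)=f(t,W_t),\qquad b_t=\sigma^0\theta_t^*=f_w(t,W_t).
\]
Define
\[
 L_t=-\min_{s\le t}B_s,\qquad D_t=B_t+L_t,\qquad T_l=\inf\{t:B_t=-l\}\wedge T\quad(l\ge0).
\]
Thus $D$ is the drawup of $B$. Let $g$ be the first time at which $B$ attains its minimum over
$[0,T]$. Then $T_l\uparrow g$ as $l\uparrow L_T$, and $D_T=0$ on $\{g=T\}$. Put
\[
 \kappa^2=ED_T^2,\qquad q=ED_T^2-EB_T^2=E(2D_TL_T-L_T^2).
\]
By It\^o's formula $D^2-B^2=2\int L\,dB$, and therefore $q=2kE\int_0^TL_tb_t\,dt>0$.

We shall use two linear functionals on $\Theta$, both bounded by \eqref{norms}:
\[
 \ell(a)=E\big[D_T(G_T(a)-G_g(a))\big],\qquad \Lambda(a)=E\big[D_TG_g(a)-L_TG_T(a)\big].
\]
They satisfy
\begin{equation}\label{ident}
 \ell(a)=(B_T,G_T(a))-\Lambda(a),\qquad \ell(b)=\kappa^2,\qquad \Lambda(b)=-q .
\end{equation}
Let $A=G_T(a^\sharp)$ be the element of $\cG$ with $\Lambda(a)=(A,G_T(a))$ for all $a\in\Theta$.
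Set
\[
 \theta^\sharp=a^\sharp/\sigma^0,\qquad \Gamma=q+\|A\|^2>0 .
\]
From \eqref{ident} we get
\begin{equation}\label{ident2}
 (A,B_T)=-q\ne0,\qquad \ell(a^\sharp)=-\Gamma .
\end{equation}

Finally, put $\rho=\delta r/\sigma^0$, and let $\cS$ be the set of predictable processes with
values in $\{-1,1\}$. We use the convention $\sgn0=-1$. Every predictable $h$ with $|h|\le1$
equals $\frac12\int_{-1}^1\sgn(h-s)\,ds$. So \eqref{pyth} and convexity give
\begin{equation}\label{risk}
 \cR_\delta(\theta)=V(0)+\sup_{h\in\cS}\|G_T((1+\rho h)u)-B_T\|^2,\qquad u=\sigma^0\theta .
\end{equation}
For $h\in\cS$ let $X^h=G(bh)=\int h\,dB$. By the Burkholder--Davis--Gundy inequalities under
$Q$, each moment of $\sup_t|X^h_t|$ is bounded uniformly in $h$.

\subsection{Randomized volatility. The lower bound}

\begin{proposition}\label{p:lower}
For $0<\rho<1$ and every $\theta\in\Theta$,
\begin{equation}\label{lower}
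 \cR_\delta(\theta)\ge V(0)+\kappa^2\rho^2-\Gamma\rho^4
 +\big\|(1-\rho^2)(\xi(\theta)-\xi^*)-\rho^2A\big\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
Fix $\eta>0$. On a separate probability space take independent signs $\ve_0,\ve_1,\dots$ with
mean $-\rho$. Let $h=\ve_j$ on $(T_{j\eta},T_{(j+1)\eta}]$. For each realization of the signs
this defines an element of $\cS$. Let $\Delta_j$ be the increment of $G(u)$ over the $j$th
interval, where $u=\sigma^0\theta$. Almost surely only finitely many intervals are nonempty, and
\[
 G_T((1+\rho h)u)-B_T=G_T(u)-B_T+\rho\sum_j\ve_j\Delta_j .
\]
Averaging over the signs in \eqref{risk}, we obtain
\[
 \cR_\delta(\theta)-V(0)\ge\|(1-\rho^2)G_T(u)-B_T\|^2+\rho^2(1-\rho^2)E\sum_j\Delta_j^2 .
\]
Keep only the term with $j=\lfloor L_T/\eta\rfloor$. As $\eta\to0$ it tends to
\[
 (G_T(u)-G_g(u))^2\ge2D_T(G_T(u)-G_g(u))-D_T^2 .
\]
By Fatou's lemma we may therefore replace $E\sum\Delta_j^2$ by $2\ell(u)-\kappa^2$. Write
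$u=b+\rho^2a/(1-\rho^2)$. The resulting lower bound equals
\[
 \kappa^2\rho^2+\rho^4\big(\|G_T(a)-B_T\|^2+2\ell(a)-\kappa^2\big).
\]
By \eqref{ident}, the bracket is
$\|G_T(a)\|^2-2\Lambda(a)-q=\|G_T(a)-A\|^2-\Gamma$. This is \eqref{lower}.
\end{proof}

\subsection{Killed Brownian motion. The correcting claim}
Under $P_{t,w}$ write $B_s=f(s,W_s)$ and $m=\min_{t\le s\le T}B_s$, and define $Z$ by the same
formula as before. For $t<T$ and $x\ge0$ put $c=f(t,w)-x$ and
\begin{align*}
 v(t,x,w)&=E_{t,w}\big[Z\,(B_T-c\wedge m)^2\big],\\
 p(t,x,w)&=E_{t,w}\big[Z\,(B_T-c)\one_{\{m>c\}}\big].
\end{align*}
Note that $p(t,0,w)=0$. Extend $v$ to an even and $p$ to an odd function of $x$.

The bracket of $B$ is strictly increasing. Hence, if $B$ reaches $c$ before $T$, it immediately
goes below $c$. Consequently
\begin{equation}\label{null}
 B_T=c\quad\text{a.s. on }\{m=c\},
\end{equation}
and $\{m>c\}$ may be replaced by $\{m\ge c\}$ in the definition of $p$. The Markov property now
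gives, for $t<T$,
\begin{equation}\label{markov}
\begin{aligned}
 v(t,D_t,W_t)&=E^Q[ZD_T^2\mid\cF_t],\\
 p(t,D_t,W_t)&=E^Q[ZD_T\one_{\{g\le t\}}\mid\cF_t].
\end{aligned}
\end{equation}
In particular $v(0,0,0)=\kappa^2$.

\begin{proposition}\label{p:cont}
The functions $v$ and $p$ are continuous on $[0,T)\times\bR^2$, they are bounded in absolute
value by $C(1+x^2)e^{C|w|}$, and $v_x=2p$.
\end{proposition}

\begin{proof}
The bound follows from the growth of $f$. The identity $v_x=2p$ follows by differentiating under
the expectation and using \eqref{null}. To prove continuity, realize all the processes as
$W_{t+s(T-t)}=w+\sqrt{T-t}\,\beta_s$, $0\le s\le1$, with a single Brownian motion $\beta$. The
function $f$ is continuous at $(T,y)$ whenever $\vf$ is continuous at $y$, and $\vf$ has only
countably many jumps. So along a sequence of arguments converging in $[0,T)\times\bR^2$, the
rescaled paths of $B$ a.s.\ converge uniformly. By \eqref{null} both integrands converge a.s.,
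and dominated convergence applies.
\end{proof}

For $x>0$ put $z(t,x,w)=p(t,x,w)/x$. The next proposition is the key use of the monotonicity
of $\vf$.

\begin{proposition}\label{p:mono}
The function $z$ is positive and nonincreasing in $x$. For $t_0<T$ and $n\ge1$ there are
constants $C$ and $c_0>0$ such that, for $t\le t_0$, $0<x\le n$ and $-n\le w\le w'\le n$,
\begin{equation}\label{strict}
 z(t,x,w)\le C,\qquad z(t,x,w')-z(t,x,w)\ge c_0(w'-w).
\end{equation}
\end{proposition}

\begin{proof}
Let $\tau^c$ be the first time at which $B$ reaches $c$. By optional stopping at
$\tau^c\wedge T$,
\[
 \nu(dy)=x^{-1}E_{t,w}\big[(B_T-c);\ m>c,\ W_T\in dy\big]
\]
is a probability measure. Moreover $z(t,x,w)=e^{-k^2T/2}\int e^{ky}\nu(dy)>0$. The constants
below are uniform over the range of arguments in the statement.

\emph{Step 1. A bound for $\nu$.} Let $t_1=(t_0+T)/2$, and let $\zeta$ be the minimum of $t_1$
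and the exit time of $W$ from $(-n-1,n+1)$. Up to time $\zeta\wedge\tau^c$ the martingale $B-c$
lies in $[0,C]$, and $f_w$ is bounded away from zero. This martingale starts from $x$, so
\[
 E_{t,w}(\zeta\wedge\tau^c-t)\le C\,E_{t,w}(B_{\zeta\wedge\tau^c}-c)^2\le Cx .
\]
It follows that
\[
 P_{t,w}(\zeta<\tau^c)\le\frac{E_{t,w}(\zeta\wedge\tau^c-t)}{t_1-t_0}
 +E_{t,w}(W_{\zeta\wedge\tau^c}-w)^2\le Cx .
\]
Apply the strong Markov property at $\zeta$ and ignore the killing after that time. Since
$T-t_1\le T-\zeta\le T$, $|W_\zeta|\le n+1$, and $\vf$ has exponential growth, we get
\begin{equation}\label{envelope}
 \nu(dy)\le Ce^{-y^2/(4T)}dy .
\end{equation}
This proves $z\le C$.

For $\lambda\ge0$ let $\nu_\lambda$ be the probability measure proportional to
$e^{\lambda y}\nu(dy)$. For $\lambda\le1$ the normalizing constant is bounded below, by Jensen's
inequality and \eqref{envelope}. Hence $\nu_\lambda(dy)\le Ce^{-y^2/(8T)}dy$. Let $Y,Y'$ be
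independent with law $\nu_\lambda$. With probability at least $1/2$ they lie in a fixed bounded
interval and are at least a fixed positive distance apart. Therefore, for $0\le\lambda\le1$,
\begin{equation}\label{cov}
 \frac d{d\lambda}\int e^{ky}\nu_\lambda(dy)=\tfrac12E\big[(Y-Y')(e^{kY}-e^{kY'})\big]\ge c_1>0 .
\end{equation}

\emph{Step 2. Comparison.} Let $w'\ge w$ and $c\le c'<f(t,w')$. Let $\nu'$ be the measure $\nu$
for the starting point $w'$ and the level $c'$. Take $0\le a\le w'-w$ and put
$\lambda=a/(T-t)$ and $\psi(s)=\lambda(T-s)$. Suppose that
\begin{equation}\label{nest}
 f(s,y+\psi(s))>c'\ \Longrightarrow\ f(s,y)>c\qquad(t\le s\le T,\ y\in\bR).
\end{equation}
We claim that
\begin{equation}\label{comp}
 \int e^{ky}\nu'(dy)\ge\int e^{ky}\nu_\lambda(dy).
\end{equation}

Let $W$ and $W'$ be independent standard Brownian motions started at time $t$ from $w+a$ and
$w'$. Consider the events
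\[
 O=\{f(s,W_s-\psi(s))>c\text{ on }[t,T]\},\qquad O'=\{f(s,W'_s)>c'\text{ on }[t,T]\}.
\]
The process $W-\psi$ starts from $w$, has drift $\lambda$, and ends at $W_T$. By the
Cameron--Martin formula, the law of $W_T$ weighted by $\one_O(\vf(W_T)-c)$ is proportional to
$\nu_\lambda$. So \eqref{comp} says that
\[
 F=\one_O\one_{O'}(\vf(W_T)-c)(\vf(W'_T)-c')\big(e^{kW'_T}-e^{kW_T}\big)
\]
has nonnegative mean.

If the two paths meet, exchange them after their last meeting time. This keeps $W+W'$ fixed and
changes the sign of $W-W'$ after its last zero before $T$. By the symmetry of Brownian
excursions it preserves the law of the pair. Suppose that $F<0$. Then $W_T>W'_T$, so the paths
meet, and after the last meeting $f(s,W_s)\ge f(s,W'_s)>c'$. By \eqref{nest}, the exchanged pair
again belongs to $O\cap O'$. Also, for $y\ge y'$,
\[
 (y'-c)(y-c')-(y-c)(y'-c')=(y-y')(c'-c)\ge0 .
\]
Apply this with $y=\vf(W_T)$ and $y'=\vf(W'_T)$. It shows that the value of $F$ after the
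exchange is at least $|F|$. Thus $EF^+\ge EF^-$, which proves \eqref{comp}.

Taking $w'=w$ and $a=0$ in \eqref{comp} shows that $z$ is nonincreasing in $x$.

\emph{Step 3. Choice of $a$.} Now let $c=f(t,w)-x$ and $c'=f(t,w')-x$. Then
$c'-c\ge c_2(w'-w)$ with $c_2>0$. Both levels lie in a fixed interval $[c_-,c_+]$ with
$c_+<\sup\vf$. We claim that
\begin{equation}\label{grad}
 f_w(s,y)\le C(T-s)^{-1/2}\quad\text{whenever } s<T \text{ and } c_-\le f(s,y)\le c_+ .
\end{equation}
Let $\beta$ be standard normal. Then
\[
 E\vf(y-\sqrt T|\beta|)\le f(s,y)\le E\vf(y+\sqrt T|\beta|).
\]
So on the set in \eqref{grad} the variable $y$ is bounded above, and it is also bounded below
unless $\vf$ is bounded below. In both cases
$\sqrt{T-s}\,f_w(s,y)=E[\beta\,\vf(y+\sqrt{T-s}\,\beta)]$ is bounded, which proves \eqref{grad}.

If \eqref{nest} fails at $(s,y)$, then $s<T$, and $f(s,\cdot)$ passes from $c$ to $c'$ within an
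interval of length $\psi(s)$. By \eqref{grad} this forces
$c'-c\le C\psi(s)(T-s)^{-1/2}\le Ca$. Hence \eqref{nest} holds with $a=c_3(w'-w)$, for a small
constant $c_3\in(0,1]$. Now \eqref{comp} and \eqref{cov} give the second inequality in
\eqref{strict} when $w'-w\le T-t_0$. The general case follows by subdividing $[w,w']$.
\end{proof}

By Proposition \ref{p:mono}, the increasing limit
\[
 \gamma(t,w)=\lim_{x\downarrow0}z(t,x,w)
\]
exists and is locally bounded on $[0,T)\times\bR$. We set $z(t,0,w)=\gamma(t,w)$.

\begin{definition}
The \emph{correcting claim} is
\begin{equation}\label{Hsharp}
 H^\sharp=Z^{-1}\int_0^T\gamma(t,W_t)\,dL_t-L_T .
\end{equation}
\end{definition}

\begin{proposition}\label{p:claim}
For every nonnegative predictable process $Y$,
\begin{equation}\label{dual}
 E[D_TY_g]=E^Q\int_0^TY_t\,\gamma(t,W_t)\,dL_t .
\end{equation}
Moreover, $H^\sharp\in L^2(P)$ and $A$ is its projection on $\cG$. In other words,
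$\theta^\sharp$ is the nominal hedge of $H^\sharp$ with zero initial capital.
\end{proposition}

\begin{proof}
First let $Y\ge0$ be bounded, adapted and left-continuous, and let $x>0$. On $\{T_l<T\}$ we have
\[
 p(T_l,x,W_{T_l})=E^Q\big[Z(B_T+l+x)\one_{\{L_T<l+x\}}\mid\cF_{T_l}\big].
\]
The substitution $l=L_t$ and Fubini's theorem give
\[
 E^Q\int_0^TY_t\,z(t,x,W_t)\,dL_t
 =E\Big[\frac1x\int_{(L_T-x)^+}^{L_T}Y_{T_l}(B_T+l+x)\,dl\Big].
\]
Let $x\downarrow0$. Use monotone convergence on the left. On the right use dominated convergence,
together with $L_T>0$ and $T_l\uparrow g$. This gives \eqref{dual} for such $Y$. Both sides of
\eqref{dual} define finite measures on the predictable $\sigma$-field, so they agree for all
predictable $Y\ge0$.

By \eqref{dual}, $\int\gamma\,dL$ is the $Q$-dual predictable projection of the increasing process
$ZD_T\one_{\{g\le t\}}$. For $1\le\alpha<\infty$, this projection increases the $L^\alpha$-norm of
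the terminal value by a factor of at most $\alpha$ (the Garsia--Neveu inequality,
\cite[Chapter VI]{DM}). So $H^\sharp$ has all moments. Since $G(a)$ is a $Q$-martingale,
\[
 E^Q\Big[G_T(a)\int_0^T\gamma\,dL\Big]=E^Q\int_0^TG_t(a)\,\gamma\,dL=E[D_TG_g(a)] .
\]
Hence $(H^\sharp,G_T(a))=\Lambda(a)$ for every $a\in\Theta$.
\end{proof}

\subsection{The worst case for the nominal hedge}
The next proposition bounds the second moment of $X^h_T$. It includes a penalty for the time
during which $h$ disagrees with the sign of the current error.

\begin{proposition}\label{p:verif}
For each compact set $\cK\subset[0,T)\times\bR^2$ there is $c_\cK>0$ with the following
property. Let $s<T$ and $h\in\cS$. Let $I$ be a continuous adapted nondecreasing process on
$[s,T]$ with $I_s=0$, and let
\[
 U_t=U_s+\int_s^th\,dB-I_t .
\]
Suppose that $U_s$ is $\cF_s$-measurable and that $U_s$ and $I_T$ have all moments. Then
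\begin{multline}\label{verif}
 EU_T^2+2E^Q\int_s^Tp(t,U_t,W_t)\,dI_t\\
 +c_\cK E^Q\int_s^T\one_\cK(t,U_t,W_t)\,(|U_t|-h_tU_t)\,dt\le E^Qv(s,U_s,W_s).
\end{multline}
\end{proposition}

\begin{proof}
We have not shown that $v$ is twice differentiable, so we work with distributions.

\emph{Step 1. An equation for $v$.} Fix $c$. On the open set $\{f>c\}$ the function
$(t,w)\mapsto v(t,f(t,w)-c,w)$ is continuous and, by the strong Markov property, has the mean
value property for space-time Brownian motion. It therefore solves the backward heat equation
there. The change of variables $x=f(t,w)-c$ is a smooth diffeomorphism. Using
$f_t+\frac12f_{ww}=0$, $v_x=2p$ and the symmetry in $x$, we obtain
\begin{equation}\label{pde}
 v_t+\tfrac12v_{ww}+f_w^2\,p_x+2f_w\,\partial_w|p|=0
\end{equation}
in the sense of distributions on $\{0<t<T,\ x\neq0\}$.

The equation also holds across $x=0$. To see this, multiply a test function by a smooth cutoff
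in $x$ that vanishes for $|x|\le\ve$ and equals $1$ for $|x|\ge2\ve$. The only term containing a
derivative of the cutoff is bounded by $C\sup_{|x|\le2\ve}|p|$, with $(t,w)$ in a compact set.
This tends to zero, because $p$ is continuous and vanishes at $x=0$.

For $e=\pm1$ let
\[
 \cA_e=\partial_t+\tfrac12\partial_{ww}+\tfrac12f_w^2\,\partial_{xx}+ef_w\,\partial_{xw}.
\]
By \eqref{pde},
\[
 \cA_ev=2f_w\,\partial_w(ep-|p|)=-2f_w\,(|x|-ex)\,\partial_wz(t,|x|,w).
\]
Choose a continuous function $\chi\ge\one_\cK$ with compact support in $[0,T)\times\bR^2$. By
\eqref{strict} there is $c_\cK>0$ such that, as distributions,
\begin{equation}\label{super}
 \cA_ev\le-F_e,\qquad F_e:=c_\cK\,\chi\cdot(|x|-ex),\quad e=\pm1 .
\end{equation}

\emph{Step 2. Smoothing.} Let $v^\ve$ and $F_e^\ve$ be mollifications in $x$ alone. The
coefficients of $\cA_e$ do not depend on $x$, so $\cA_ev^\ve\le-F_e^\ve$. All $x$-derivatives of
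$v^\ve$ are continuous. Next convolve in $y=(t,w)$ with a standard nonnegative mollifier $J_\eta$
that uses only later times. We claim that
\[
 \cA_e(J_\eta*v^\ve)-J_\eta*\cA_ev^\ve\to0\quad\text{locally uniformly as }\eta\to0 .
\]
Only the two terms with variable coefficients contribute. For the term with $\partial_{xx}$ the
claim follows from the continuity of $v^\ve_{xx}$. The term with $\partial_{xw}$ is, up to sign,
the Friedrichs commutator
\[
 \int\big[(f_w(y)-f_w(y'))\,\partial_wJ_\eta(y-y')+f_{ww}(y')J_\eta(y-y')\big]\,v^\ve_x(x,y')\,dy' .
\]
The kernel in brackets has integral zero, locally bounded $L^1$-norm, and support within
distance $O(\eta)$ of $y$. Since $v^\ve_x$ is continuous, the claim follows.

\emph{Step 3. It\^o's formula.} For large $j$ let
$\zeta_j=(T-1/j)\wedge\inf\{t\ge s:|U_t|+|W_t|\ge j\}$. Apply It\^o's formula under $Q$ to
$(J_\eta*v^\ve)(t,U_t,W_t)$ on $[s,\zeta_j]$. The $dt$-term is $\cA_{h_t}(J_\eta*v^\ve)$. Take
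expectations, let $\eta\to0$, and then let $\ve\to0$. By \eqref{super}, Step 2 and the continuity
of $v$, $p$ and $F_e$, we obtain \eqref{verif} with the integrals stopped at $\zeta_j$ and with
$EU_T^2$ replaced by
\[
 E^Qv(\zeta_j,U_{\zeta_j},W_{\zeta_j})
 =E\Big(B_T-(B_{\zeta_j}-|U_{\zeta_j}|)\wedge\min_{[\zeta_j,T]}B\Big)^2 .
\]
As $j\to\infty$ this tends to $EU_T^2$ by dominated convergence. The integrals converge as well,
by the growth bound of Proposition \ref{p:cont}.
\end{proof}

Taking $s=0$, $U=X^h$ and $I=0$ gives $\|X_T^h\|^2\le\kappa^2$. On the other hand,
$\cR_\delta(\theta^*)=V(0)+\rho^2\sup_h\|X^h_T\|^2$ by \eqref{risk}. Comparing this with
\eqref{lower} as $\rho\to0$, we conclude that
\begin{equation}\label{kappa}
 \sup_{h\in\cS}\|X_T^h\|^2=\kappa^2 .
\end{equation}

We next show that all maximizing sequences in \eqref{kappa} respond in the same way to a change
of the integrand $b$.

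\begin{proposition}\label{p:stab}
If $h_j\in\cS$ and $\|X^{h_j}_T\|^2\to\kappa^2$, then
$(X_T^{h_j},G_T(ah_j))\to\ell(a)$ for every $a\in\Theta$.
\end{proposition}

\begin{proof}
Write $X^j=X^{h_j}$. By \eqref{verif} and the uniform moment bounds, $|X^j|-h_jX^j\to0$ in
measure $dt\times dQ$. The $Q$-expectation of the local time of $X^j$ at any level is at most
$E^Q|X^j_T|\le C$. So the occupation formula gives
\[
 E^Q\int_0^Tb_t^2\,\one_{\{|X^j_t|\le\ve\}}\,dt\le C\ve .
\]
Since $b>0$, it follows that $h_j\sgn X^j\to1$ in measure. By dominated convergence and
\eqref{norms}, $\int h_j\sgn(X^j)\,dB\to B$ uniformly in probability. By Tanaka's formula and
Skorokhod's lemma, $|X^j|$ equals this integral minus its running minimum. Therefore
\begin{equation}\label{absconv}
 \sup_t\big||X^j_t|-D_t\big|\to0\quad\text{in probability}.
\end{equation}

Fix $t<T$, a bounded $\cF_t$-measurable variable $\alpha$, and $\ve\in\bR$. Apply
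Proposition \ref{p:verif} from time $t$, with initial value $(1+\ve\alpha)X^j_t$ and $I=0$. This
gives
\[
 \|X^j_T\|^2+2\ve E[\alpha X^j_tX^j_T]\le\|X^j_T+\ve\alpha X_t^j\|^2
 \le E^Qv(t,(1+\ve\alpha)X^j_t,W_t).
\]
The function $v$ is even in $x$, and $E^Qv(t,D_t,W_t)=\kappa^2$ by \eqref{markov}. Hence
\eqref{absconv} and uniform integrability yield
\[
 \limsup_j2\ve E[\alpha X^j_tX^j_T]\le E^Q\big[v(t,(1+\ve\alpha)D_t,W_t)-v(t,D_t,W_t)\big].
\]
Divide by $2|\ve|$ and let $\ve\to0$ from each side. Using \eqref{markov} again, we find
\begin{equation}\label{corr}
 \lim_jE[\alpha X_t^jX_T^j]=E^Q[\alpha D_t\,p(t,D_t,W_t)]=E[\alpha D_tD_T\one_{\{g\le t\}}].
\end{equation}

Now let $a=\alpha b\one_{(s,t]}$, where $s<t<T$ and $\alpha$ is bounded and $\cF_s$-measurable.
Then $G_T(ah_j)=\alpha(X^j_t-X^j_s)$. Since $D_g=0$ and $L$ is constant after $g$,
\[
 G_T(a)-G_g(a)=\alpha\big(D_t\one_{\{g\le t\}}-D_s\one_{\{g\le s\}}\big).
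\]
So \eqref{corr} proves the assertion for such $a$. These processes span a dense subspace of
$\Theta$, because $b\in\Theta$ and $b>0$. The functionals $a\mapsto(X^j_T,G_T(ah_j))$ are
uniformly bounded by \eqref{norms}, so the assertion holds for all $a$.
\end{proof}

\subsection{Perturbation of the hedge. The main theorem}
Let $\tau_n$ be the minimum of $nT/(n+1)$ and the exit time of $W$ from $(-n,n)$. Define
\begin{align*}
 \Lambda_n(a)&=E\big[D_TG_g(a)\one_{\{g\le\tau_n\}}-L_{\tau_n}G_T(a)\big],\\
 q_n&=E\big[2D_TL_T\one_{\{g\le\tau_n\}}-L_{\tau_n}^2\big].
\end{align*}
Let $a_n\in\Theta$ satisfy $\Lambda_n(a)=(G_T(a_n),G_T(a))$ for all $a\in\Theta$. We have
$\tau_n\uparrow T$, and $D_T=0$ on $\{g=T\}$. So $D_T\one_{\{g>\tau_n\}}$ and $L_T-L_{\tau_n}$
tend to zero in $L^2(P)$. By \eqref{norms},
\begin{equation}\label{an}
 a_n\to a^\sharp\ \text{ in }\Theta,\qquad q_n\to q .
\end{equation}

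\begin{proposition}\label{p:pert}
For each fixed $n$, as $s\downarrow0$,
\[
 \sup_{h\in\cS}\big\{\|X^h_T\|^2+2s\Lambda_n(bh)\big\}\le\kappa^2+q_ns^2+o(s^2).
\]
\end{proposition}

\begin{proof}
Let $0<s\le1/2$, $\tau=\tau_n$ and $U_t=X^h_t-sL_{t\wedge\tau}$. The constants below may depend on
$n$, but not on $h$ or $s$. Expanding $EU_T^2$ and using $L_g=L_T$, we get
\[
 \|X^h_T\|^2+2s\Lambda_n(bh)=EU_T^2+2sE[D_TU_g\one_{\{g\le\tau\}}]+q_ns^2 .
\]
On $[0,\tau]$ the processes $W$, $D$, $b$ and $\gamma(t,W_t)$ are bounded. Choose a compact set
$\cK\subset[0,T)\times\bR^2$ that contains $(t,x,W_t)$ whenever $t\le\tau$ and $|x|\le D_t+1$. Put
\[
 \Pi=E^Q\int_0^T\one_\cK(t,U_t,W_t)(|U_t|-h_tU_t)\,dt,\qquad
 \omega_t(x)=\gamma(t,W_t)-z(t,x,W_t).
\]
For $t\le\tau$ the function $\omega_t$ is nondecreasing, takes values in $[0,C]$, and tends to
zero as $x\downarrow0$. Apply \eqref{verif} to $EU_T^2$, and apply \eqref{dual} to
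$U^\pm\one_{[0,\tau]}$. This gives
\begin{equation}\label{reduce}
 \|X^h_T\|^2+2s\Lambda_n(bh)-\kappa^2-q_ns^2
 \le E^Q\int_0^\tau2s|U_t|\,\omega_t(|U_t|)\,dL_t-c_\cK\Pi .
\end{equation}

We now show that the penalty $\Pi$ controls $U$ at the times when $L$ increases:
\begin{equation}\label{key}
 E^Q\int_0^\tau(U_t^2\wedge1)\,dL_t\le C_1\Pi .
\end{equation}
Put $Y=|U|-D$, and let $L^U$ be the local time of $U$ at zero. On $[0,\tau]$,
\[
 dY=(h\sgn U-1)\,dB+dL^U-(1+s\sgn U)\,dL .
\]
Let $\Phi(y)=\int_0^{y^+}(x^2\wedge1)\,dx$. Its derivative is Lipschitz, and
$\Phi''(y)=2y\one_{(0,1)}(y)$ a.e., so It\^o's formula applies to $\Phi(Y)$. On the support of
$dL^U$ we have $Y\le0$, hence $\Phi'(Y)=0$. On the support of $dL$ we have $Y=|U|$, hence
$\Phi'(Y)=U^2\wedge1$. Since $\Phi(Y_0)=0\le\Phi(Y_\tau)$, we obtain
\[
 (1-s)E^Q\int_0^\tau(U^2\wedge1)\,dL
 \le4E^Q\int_0^\tau b^2\,Y\one_{\{0<Y<1\}}\one_{\{hU<0\}}\,dt .
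\]
Where the last integrand is nonzero, $|U|\le D+1$ and $2Y\le2|U|=|U|-hU$. This proves
\eqref{key}.

Fix $\ve,\eta\in(0,1)$. Consider separately the cases $|U|\le\eta$, $\eta<|U|\le s^{-1/2}$ and
$|U|>s^{-1/2}$. They give
\[
 2s|U|\,\omega_t(|U|)\le\big(\ve+Cs^{1/2}\eta^{-2}\big)(U^2\wedge1)
 +\ve^{-1}s^2\omega_t(\eta)^2+Cs^3|U|^5 .
\]
Choose $\ve<c_\cK/C_1$. By \eqref{key}, for small $s$ the integral of the first term is at most
$c_\cK\Pi$. The integral of the last term is $O(s^3)$, uniformly in $h$. So for small $s$ and all
$h$, the right side of \eqref{reduce} is at most
\[
 \ve^{-1}s^2E^Q\int_0^\tau\omega_t(\eta)^2\,dL_t+Cs^3 .
\]
The expectation does not depend on $h$ or $s$, and it tends to zero as $\eta\to0$ by dominated
convergence. This completes the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{t:main}
Assume {\rm(c.2)} and {\rm(c.3)}, and put $\rho=\delta r/\sigma^0$. Let $B$ be the nominal gain
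and $D_T=B_T-\min_{t\le T}B_t$. Let $\theta^\sharp$ be the nominal hedge, with zero initial
capital, of the claim \eqref{Hsharp}, and let
\[
 \Gamma=ED_T^2-EB_T^2+E\Big(\int_0^T\sigma^0\theta^\sharp_t\,dM^0_t\Big)^2 .
\]
Then $\Gamma>0$, $\theta^\sharp\neq0$, and the following statements hold.

{\rm(a)} For every $\delta>0$,
\[
 V(\delta)<\cR_\delta(\theta^*)=V(0)+\rho^2ED_T^2 .
\]

{\rm(b)} For $0<\rho<1$ we have $V(\delta)\ge V(0)+\rho^2ED_T^2-\Gamma\rho^4$. As $\delta\to0$,
\[
 V(\delta)=V(0)+\rho^2ED_T^2-\Gamma\rho^4+o(\rho^4).
\]

{\rm(c)} For $0<\rho<1$ the minimax strategy is unique. As $\delta\to0$,
\[
 \|\theta^\delta-\theta^*-\rho^2\theta^\sharp\|_\Theta=o(\rho^2).
\]
\end{theorem}

\begin{proof}
By Proposition \ref{p:claim}, $\theta^\sharp$ and $\Gamma$ are the objects defined in
subsection 3.1. So $\Gamma>0$, and $\theta^\sharp\ne0$ by \eqref{ident2}. The equality in (a)
follows from \eqref{kappa}. The inequality in (b) follows from \eqref{lower}. Uniqueness is
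Theorem \ref{t:general}(b).

For the upper bounds, fix $n$ and consider
$\theta^{n,s}=\theta^*+\rho s\,a_n/\sigma^0$ with $s>0$. By \eqref{risk},
$\rho^{-2}(\cR_\delta(\theta^{n,s})-V(0))$ is the supremum over $h\in\cS$ of
\begin{multline}\label{expand}
 \|X_T^h+sG_T(a_n)+s\rho\,G_T(a_nh)\|^2=\|X^h_T\|^2+2s\Lambda_n(bh)\\
 +2s\rho\,(X^h_T,G_T(a_nh))+s^2\|G_T(a_n)+\rho\,G_T(a_nh)\|^2 .
\end{multline}
Let $s\to0$ while $\rho$ stays bounded, and choose $h_s$ that comes within $s^3$ of the supremum.
The expression \eqref{expand} equals $\|X^h_T\|^2+O(s)$ uniformly in $h$. So
$\|X_T^{h_s}\|^2\to\kappa^2$ by \eqref{kappa}. Propositions \ref{p:stab} and \ref{p:pert} now
give
\begin{multline}\label{upper}
 \rho^{-2}\big(\cR_\delta(\theta^{n,s})-V(0)\big)\le\kappa^2+2s\rho\,(\ell(a_n)+o(1))\\
 +s^2\big(q_n+\|G_T(a_n)+\rho\,G_T(a_nh_s)\|^2+o(1)\big).
\end{multline}

First keep $\rho$ fixed. By \eqref{ident2} and \eqref{an}, we can choose $n$ with
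$\ell(a_n)<0$. Then the right side of \eqref{upper} is less than $\kappa^2$ for small $s$. This
proves the strict inequality in (a).

Next take $s=\rho\to0$. Then \eqref{upper} gives
\[
 \limsup_{\rho\to0}\frac{V(\delta)-V(0)-\kappa^2\rho^2}{\rho^4}
 \le2\ell(a_n)+q_n+\|G_T(a_n)\|^2 .
\]
By \eqref{ident2} and \eqref{an}, the right side tends to $-2\Gamma+q+\|A\|^2=-\Gamma$ as
$n\to\infty$. This proves (b).

Finally, put $\theta=\theta^\delta$ in \eqref{lower} and use (b). We obtain
\[
 \big\|(1-\rho^2)(\xi(\theta^\delta)-\xi^*)-\rho^2\xi(\theta^\sharp)\big\|=o(\rho^2),
\]
and (c) follows from \eqref{norms}.
\end{proof}

\begin{remark}
The proof shows that the strategies $\theta^*+\rho^2a_n/\sigma^0$ achieve the coefficient
$-\Gamma$ of $\rho^4$ up to an error that vanishes as $n\to\infty$. We do not claim that the
untruncated strategy $\theta^*+\rho^2\theta^\sharp$ has risk $V(\delta)+o(\rho^4)$.
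\end{remark}

\begin{thebibliography}{99}

\bibitem{BNP} D. Bartl, A. Neufeld and K. Park, Sensitivity of robust optimization problems
under drift and volatility uncertainty. arXiv:2311.11248.

\bibitem{BMM} F. Biagini, J. Mancin and T. Meyer-Brandis, Robust mean-variance hedging via
$G$-expectation. arXiv:1602.05484.

\bibitem{DM} C. Dellacherie and P.-A. Meyer, \emph{Probabilities and Potential B}.
North-Holland, Amsterdam, 1982.

\bibitem{Fan} K. Fan, Minimax theorems. \emph{Proc. Nat. Acad. Sci. U.S.A.} \textbf{39} (1953),
42--47.

\bibitem{FS} H. F\"ollmer and D. Sondermann, Hedging of non-redundant contingent claims. In:
\emph{Contributions to Mathematical Economics}, North-Holland, Amsterdam, 1986, 205--223.

\bibitem{GLP} C. Gouri\'eroux, J. P. Laurent and H. Pham, Mean-variance hedging and num\'eraire.
\emph{Math. Finance} \textbf{8} (1998), 179--200.

\bibitem{HS} J. M. Harrison and L. A. Shepp, On skew Brownian motion. \emph{Ann. Probab.}
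\textbf{9} (1981), 309--313.

\bibitem{HMS} S. Herrmann, J. Muhle-Karbe and F. T. Seifried, Hedging with small uncertainty
aversion. arXiv:1605.06429.

\bibitem{IK} T. Ichiba and I. Karatzas, Skew-unfolding the Skorokhod reflection of a continuous
semimartingale. arXiv:1404.4662.

\bibitem{KM} S. Karlin and J. McGregor, Coincidence probabilities. \emph{Pacific J. Math.}
\textbf{9} (1959), 1141--1164.

\bibitem{LT} N. Lazrieva and T. Toronjadze, Optimal robust mean-variance hedging in incomplete
financial markets. \emph{J. Math. Sci.} \textbf{153} (2008), 262--290. arXiv:0805.0122.

\bibitem{Ma} A. Mandelbaum, Continuous multi-armed bandits and multiparameter processes.
\emph{Ann. Probab.} \textbf{15} (1987), 1527--1556.

\bibitem{PRS} H. Pham, T. Rheinl\"ander and M. Schweizer, Mean-variance hedging for continuous
processes: new proofs and examples. \emph{Finance Stoch.} \textbf{2} (1998), 173--198.

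\bibitem{Pr} V. Prokaj, Unfolding the Skorohod reflection of a semimartingale.
\emph{Statist. Probab. Lett.} \textbf{79} (2009), 534--536.

\bibitem{RY} D. Revuz and M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed.
Springer, Berlin, 1999.

\bibitem{RS} T. Rheinl\"ander and M. Schweizer, On $L^2$-projections on a space of stochastic
integrals. \emph{Ann. Probab.} \textbf{25} (1997), 1810--1831.

\bibitem{Sa} N. Sauldubois, Higher-order sensitivity analysis of Wasserstein and adapted
Wasserstein distributionally robust optimization problems. arXiv:2609.25345.

\bibitem{TU} R. Tevzadze and T. Uzunashvili, Robust mean-variance hedging in the single period
model. arXiv:0908.0840.

\bibitem{To} T. Toronjadze, Optimal mean-variance robust hedging under asset price model
misspecification. \emph{Georgian Math. J.} \textbf{8} (2001), 189--199.

\end{thebibliography}

\end{document}
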